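\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}
\setlist[enumerate]{label=(\roman*)}

\begin{document}

\title{Ranking Intersecting Distributions by\\ Mixed Inverse Stochastic Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Upward and downward inverse stochastic dominance integrate the generalized Lorenz curve repeatedly from one end. This paper lets the direction change between steps, which gives $2^{m-2}$ criteria of degree $m$. Any two income distributions with finite means are shown to be ranked by a fraction of these criteria that tends to one as $m$ grows. If the curves cross at most $K$ times, the worst-case degree needed to leave at most a fraction $\varepsilon$ undecided has exact order $K+\log(1/\varepsilon)$. For smooth distributions on $(0,\infty)$ with a known bound on the mean and on no higher moment, a level-$\alpha$ test of non-dominance can have power above $\alpha$ if and only if the criterion uses both directions. Under this bound, we give one procedure that is valid in finite samples for all such criteria at once.
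\end{abstract}

\section{Introduction}

The purpose of higher-degree dominance is to rank income distributions whose generalized Lorenz curves cross, without committing to a single welfare function. Building on the inverse stochastic dominance (ISD) of \citet{MS89}, \citet{A09} and \citet{AHM21} offer two nested sequences of criteria, one upward and one downward. \citet{An18} and \citet{JSH23} develop tests of ISD, and the latter use theirs to obtain a relatively complete ranking of British income distributions.

A ranking that is both complete and statistically established faces two obstacles. First, the upward sequence always gives a veto to the lowest income, and the downward sequence gives one to the mean. Two crossings are enough to keep both undecided up to any prescribed degree. Second, failing to reject dominance does not establish it. One has to reject non-dominance \citep{KPS94,DD13}, and the same two vetoes make this impossible without strong information about the tails.

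The present paper shows that both obstacles come from always integrating in the same direction. \citet{JSH23} compute their two curves by integrating the generalized Lorenz curve $m-2$ times, either always from below or always from above. We choose the direction afresh at each step. The result is a binary tree of criteria whose two outer branches are the known sequences. For nonnegative incomes with finite means, we obtain the following results.
\begin{enumerate}
\item Every branch converges to a welfare function. These functions form a continuous scale from maximin to the mean, with Gini welfare at its midpoint (Proposition \ref{p.limit}).
\item Any finite set of distinct distributions is completely ranked, at a finite degree, along almost every branch. If two curves cross at most $K$ times, the undecided fraction of criteria decays exponentially in the degree, however close the distributions are. This is our main result (Proposition \ref{p.complete}).
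\item If a known bound on the mean is the only quantitative restriction on smooth distributions on $(0,\infty)$, then upward or downward dominance cannot be established at any degree or sample size. All the other criteria in the tree can be tested simultaneously, with finite-sample error control and consistency against strict dominance (Propositions \ref{p.imp} and \ref{p.test}). A bootstrap version, valid pointwise in large samples, needs no such bound (Proposition \ref{p.boot}).
\end{enumerate}
As in the two known sequences, a higher degree represents unanimity among fewer planners, and different branches may rank a pair in opposite ways.

The closest work is \citet{A09} and \citet{AHM21}, who identify the welfare classes and the limits of the two outer branches. Curves that cross once are treated by \citet{Z99} and \citet{A09}, and \citet{LB16} propose an order suited to two crossings. Almost dominance \citep{SS23} gains decisiveness in another way, by tolerating small violations. Recent work on exact ISD \citep{GZH26,NSH26} keeps the direction of integration fixed. We are not aware of an earlier study of the whole tree as a system of dominance criteria.

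Iterated integrals from two endpoints are themselves classical. They occur in interpolation \citep{S36} and in counting permutations with a given pattern of rises and falls \citep{O06}. The convergence in (i) is a counterpart of the asymptotic independence of the first and last entries of such permutations \citep{BHR03,T15}, and we prove it directly. The negative part of (iii) adapts the arguments of \citet{BS56} and \citet{DD13}. The positive part uses the confidence band method of \citet{And69}.

\emph{\textbf{Notation.}} A \emph{word} is a finite string $\sigma$ of the letters $u$ and $d$. Its length is $|\sigma|$, and $\varnothing$ is the empty word. A \emph{branch} is an infinite string $\omega$, and $\omega|k$ is the word formed by its first $k$ letters. Let $\nu$ be the law of a branch whose letters are independent fair coin tosses. The map $x(\omega)=\sum_{i\ge1}2^{-i}1(\omega_i=d)$ carries $\nu$ to Lebesgue measure on $[0,1]$. For $h\in C([0,1])$, let $\|h\|_\infty$ be the supremum norm, $\Lip h$ the Lipschitz constant, and $\osc h=\max h-\min h$. The number of sign changes $S(h)$ is the supremum of the $L\ge0$ for which there are points $p_0<\dots<p_L$ with $h(p_{i-1})h(p_i)<0$ for $1\le i\le L$.

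\section{Hypotheses for Mixed Inverse Stochastic Dominance}

The following assumption is maintained throughout.

\begin{assumption}\label{a.dist}
Every distribution function $F$ is supported on $[0,\infty)$ and has a finite mean $\mu(F)$.
\end{assumption}

Let $Q$ be the quantile function of $F$ and let $\Lambda(p;F)=\int_0^pQ(t)\,dt$ be its generalized Lorenz curve. For a distribution $F_j$ we write $Q_j$, $\Lambda_j$ and $\mu_j$. For $f\in C([0,1])$, define $f^\varnothing=f$ and
\[
f^{\sigma u}(p)=\int_0^pf^\sigma(t)\,dt,\qquad f^{\sigma d}(p)=\int_p^1f^\sigma(t)\,dt .
\]

\begin{definition}
$F_1$ $\sigma$-dominates $F_2$ if $\Lambda_1^\sigma(p)\ge\Lambda_2^\sigma(p)$ for all $p\in[0,1]$. The degree of this criterion is $|\sigma|+2$. The word $\sigma$ ranks the pair if one distribution $\sigma$-dominates the other. It is mixed if it contains both letters, and pure otherwise.
\end{definition}

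The empty word gives second-degree dominance. The words $u^{m-2}$ and $d^{m-2}$ give $m$th-degree upward and downward ISD as defined in \citet{JSH23}. Each criterion is a partial order, because $f^\sigma$ determines $f$. Also, $\sigma$-dominance implies $\sigma\tau$-dominance for every word $\tau$.

The letters can be read as transfer principles. Call a change in incomes a $\sigma$-improvement if it adds a narrow positive bump to $\Lambda^\sigma$. For $\sigma=\varnothing$, this is a progressive transfer. Differentiating the bump shows that a $\sigma u$-improvement moves a $\sigma$-improvement to a lower rank, while a $\sigma d$-improvement moves it to a higher rank. The pure words require a planner to prefer the same direction at every order. The mixed words drop this requirement.

Let $V(p)=p$ be the generalized Lorenz curve of a constant unit income. Each $V^\sigma$ is positive on $(0,1)$, and we set
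\[
W^\sigma(p;F)=\frac{\Lambda^\sigma(p;F)}{V^\sigma(p)},\qquad p\in(0,1).
\]
For fixed $p$, this is a weighted average of $Q$ with nonincreasing weights, that is, a rank-dependent welfare function measured in units of income. Thus $\sigma$-dominance means unanimity among the planners $W^\sigma(p;\cdot)$ and their averages.

\begin{lemma}\label{l.split}
The function $W^\sigma=W^\sigma(\cdot;F)$ extends to a continuous nondecreasing function on $[0,1]$. We have $W^\varnothing(0)=Q(0+)$, $W^\varnothing(1)=\mu(F)$, and
\begin{equation}\label{e.split}
W^{\sigma u}(0)=W^\sigma(0),\qquad W^{\sigma u}(1)=W^{\sigma d}(0),\qquad W^{\sigma d}(1)=W^\sigma(1).
\end{equation}
Each value $W^{\sigma\tau}(p)$ is an average of $W^\sigma$ under a probability measure on $[0,1]$ that does not depend on $F$.
\end{lemma}

Each letter therefore splits a range of welfare levels into two adjacent parts. In particular, for every $k$,
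\begin{equation}\label{e.tile}
\sum_{|\sigma|=k}\osc W^\sigma(\cdot;F)=\mu(F)-Q(0+).
\end{equation}
The next proposition describes what remains at the end of a branch.

\begin{proposition}\label{p.limit}
There are functionals $W_x$, $x\in[0,1]$, with the following properties.
\begin{enumerate}
\item For every $F$ and every branch $\omega$, $\sup_p|W^{\omega|k}(p;F)-W_{x(\omega)}(F)|\to0$. The map $x\mapsto W_x(F)$ is continuous and nondecreasing, with $W_0(F)=Q(0+)$ and $W_1(F)=\mu(F)$.
\item Suppose that $F_1\ne F_2$ and that both letters occur infinitely often in $\omega$. Then $F_1$ $(\omega|k)$-dominates $F_2$ for some $k$ if and only if $W_{x(\omega)}(F_1)>W_{x(\omega)}(F_2)$.
\end{enumerate}
\end{proposition}

Unless $x$ is a dyadic rational, part (ii) with $k=0$ shows that $W_x$ strictly increases under income gains and progressive transfers. Evaluating $W^{u^k}(1)$ and $W^{d^k}(0)$ for $k\ge1$ gives
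\[
W_{2^{-k}}(F)=(k+1)\int_0^1(1-t)^kQ(t)\,dt,\qquad
W_{1-2^{-k}}(F)=\frac{k+1}{k}\int_0^1(1-t^k)Q(t)\,dt .
\]
These are the Gini and Lorenz families of \citet{AHM21}. They are two sequences of points on one scale, and both start from Gini welfare at $x=1/2$.

Define the welfare gap $\Delta_{ij}^\sigma(p)=W^\sigma(p;F_i)-W^\sigma(p;F_j)$, and write $\Delta^\sigma=\Delta^\sigma_{12}$. Since we wish to establish a ranking, the hypotheses of interest are
\begin{align*}
\mathrm H_0^\sigma&:\ \Delta^\sigma(p)<0\text{ for some }p\in[0,1],\\
\mathrm H_1^\sigma&:\ \Delta^\sigma(p)\ge0\text{ for all }p\in[0,1].
\end{align*}
We call the dominance \emph{strict} if $\min_p\Delta^\sigma(p)>0$.

\section{Completeness of the Ranking}

Integration never adds a crossing, but it need not remove one. The following lemma shows that the two directions cannot both preserve all crossings for two steps.

\begin{lemma}\label{l.cross}
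Let $f\in C([0,1])$ with $S(f)=K<\infty$. Then $S(f^u)\le K$ and $S(f^d)\le K$. If $K\ge1$, then
\[
\min\{S(f^{uu}),S(f^{dd})\}\le K-1 .
\]
\end{lemma}

Let $\rho_k$ be the fraction of the $2^k$ words of length $k$ that do not rank $F_1$ and $F_2$. It is nonincreasing in $k$. We now state the main result.

\begin{proposition}\label{p.complete}
Suppose that Assumption \ref{a.dist} holds.
\begin{enumerate}
\item If $F_1\ne F_2$, the set $\{x:W_x(F_1)=W_x(F_2)\}$ has Lebesgue measure zero, and $\rho_k\to0$. If $F_1,\dots,F_J$ are distinct, then for $\nu$-almost every $\omega$ they are completely ordered by strict $(\omega|k)$-dominance for all large $k$.
\item If $S(\Lambda_1-\Lambda_2)\le K$ with $K\ge1$, then for all $k$,
\[
\rho_k\le 2^{K-1}(7/8)^{\lfloor k/2\rfloor}.
\]
For every $K\ge1$, there is a pair with $S(\Lambda_1-\Lambda_2)=K$ such that $\rho_k\ge\min\{1,2^{K-1-k}\}$ for all $k$.
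\item Let $\rho_k(t)$ be the value of $\rho_k$ after $t$ is added to all incomes in population 2 if $t\ge0$, or $|t|$ is added to all incomes in population 1 if $t<0$. For every pair and every $k$,
\[
\int_{\mathbb R}\rho_k(t)\,dt\le2^{-k}(\mu_1+\mu_2).
\]
\end{enumerate}
\end{proposition}

Part (i) allows atoms, equal means, and infinitely many crossings. The exceptional set of branches must depend on the pair. Indeed, by Proposition \ref{p.limit}(ii), a nondegenerate $F$ and the point mass at $W_x(F)$ are never ranked along the branch of a nondyadic $x$.

The bound in part (ii) involves no measure of the distance between the distributions. For $\varepsilon\in(0,1)$, let $k(K,\varepsilon)$ be the least $k$ that guarantees $\rho_k\le\varepsilon$ for all pairs with at most $K$ crossings. Since $2/\log_2(8/7)<11$, part (ii) gives
\[
L\le k(K,\varepsilon)\le11L+2,\qquad L=K-1+\log_2(1/\varepsilon).
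\]
The order is thus exact, although we do not determine the best constant. Part (iii) says that, on average over a bounded range of lump-sum transfers, the \emph{number} of undecided criteria stays bounded while their total doubles with each degree. Applied to incomes divided by their (positive) means, the proposition also covers ordinary Lorenz curves.

\section{Test Formulation}

\begin{assumption}\label{a.data}
For $j=1,\dots,J$, we observe an i.i.d.\ sample $\{X_i^j\}_{i=1}^{n_j}$ from $F_j$. The dependence between the samples is unrestricted.
\end{assumption}

Fix $\alpha\in(0,1)$ and $M>0$. Let $\mathcal P_M$ be the set of distributions with a continuous positive density on $(0,\infty)$, a finite third moment, and a mean below $M$. All of them satisfy the distributional assumption of \citet{JSH23}. We begin with the pure words.

\begin{proposition}\label{p.imp}
Let $\sigma$ be pure, and consider two independent samples of any sizes. If a test rejects with probability at most $\alpha$ at every pair in $\mathcal P_M^2$ that satisfies $\mathrm H_0^\sigma$, then it does so at every pair in $\mathcal P_M^2$.
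\end{proposition}

The argument for downward dominance uses the absence of a bound on higher moments, and it does not apply when such a bound is known. Mixed words behave differently because their welfare weights are bounded at the bottom of the distribution and vanish at least linearly at the top. For a mixed word $\sigma$, let $\ell(\sigma)$ be the length of its initial run of equal letters, and set
\[
B_\sigma=(\ell(\sigma)+1)(\ell(\sigma)+2).
\]
This constant does not change when the word is extended.

\begin{lemma}\label{l.smooth}
Let $\sigma$ be mixed and $p\in[0,1]$. There is a convex differentiable function $g$ on $[0,1]$ with $g(0)=g'(0)=0$ and $\Lip g'\le B_\sigma$ such that $W^\sigma(p;F)=\int_0^\infty g(1-F(y))\,dy$ for all $F$. Consequently, for all $F$ and $G$,
\begin{equation}\label{e.cont}
W^\sigma(p;F)-W^\sigma(p;G)\le B_\sigma\,\mu(F)\,\|F-G\|_\infty .
\end{equation}
\end{lemma}

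Let $\hat F_j$ and $\hat\mu_j$ be the empirical distribution function and the sample mean, and let $\hat\Delta^\sigma_{ij}$ be the welfare gap between $\hat F_i$ and $\hat F_j$. Define
\[
\epsilon_j=\sqrt{\frac{\log(2J/\alpha)}{2n_j}},\qquad
L_{ij}^\sigma=\min_p\hat\Delta_{ij}^\sigma(p)-B_\sigma(\hat\mu_i\epsilon_i+M\epsilon_j).
\]
For mixed words, we use the rule
\begin{equation}\label{e.rule}
\text{declare that $F_i$ $\sigma$-dominates $F_j$ if }L_{ij}^\sigma>0 .
\end{equation}

\begin{proposition}\label{p.test}
Suppose that Assumptions \ref{a.dist} and \ref{a.data} hold and that $\mu_j\le M$ for all $j$.
\begin{enumerate}
\item For all sample sizes, with probability at least $1-\alpha$, we have $L_{ij}^\sigma\le\min_p\Delta^\sigma_{ij}(p)$ for all $i\ne j$ and all mixed words $\sigma$. Hence \eqref{e.rule} makes any false declaration with probability at most $\alpha$.
\item Let $\min_jn_j\to\infty$. Each strict dominance under a mixed word is declared with probability tending to one. If $F_1,\dots,F_J$ are distinct, then for $\nu$-almost every $\omega$ and every sufficiently large fixed $k$, their complete ranking by $\omega|k$ is declared with probability tending to one.
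\item On the event in (i), the interval $[L_{12}^\sigma,-L_{21}^\sigma]$ contains every value of $\Delta^\sigma$. Its length $\lambda_\sigma$ satisfies
\[
2^{-k}\sum_{|\sigma|=k,\ \sigma\text{ mixed}}E[\lambda_\sigma]\le2M\{2^{-k}+14(\epsilon_1+\epsilon_2)\}.
\]
\end{enumerate}
\end{proposition}

By part (i), both the branch and the degree may be chosen after seeing the data. For every mixed word, $\mathcal P_M^2$ contains strictly ordered pairs, such as a distribution and a scaled-down copy of it (see \eqref{e.strict} below). Propositions \ref{p.imp} and \ref{p.test} therefore give a dichotomy. With independent samples from $\mathcal P_M$, a level-$\alpha$ test of $\mathrm H_0^\sigma$ can have power above $\alpha$, at some pair and some sample sizes, if and only if $\sigma$ is mixed.

\subsection{Bootstrap Approximation}

Rule \eqref{e.rule} is conservative and requires $M$. For two populations, the resampling scheme of \citet{JSH23} gives an asymptotic alternative.

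\begin{assumption}\label{a.boot}
Neither $F_1$ nor $F_2$ is a point mass, and $T_n=n_1n_2/(n_1+n_2)\to\infty$. Either the samples are independent and $n_1/(n_1+n_2)\to\lambda\in[0,1]$, or they consist of i.i.d.\ pairs $(X_i^1,X_i^2)$ from a fixed law with maximal correlation below one.
\end{assumption}

Let $\hat F_j^*$ and $\hat\Delta^{\sigma*}$ be computed from data drawn with replacement, resampling the two samples separately or in pairs as appropriate. Fix an integer $\bar\ell\ge1$, and let $\Sigma=\{u^\ell d,\ d^\ell u:1\le\ell\le\bar\ell\}$. Let $\hat c$ be the conditional $1-\alpha$ quantile of
\[
T_n^{1/2}\max_{\sigma\in\Sigma}\|\hat\Delta^{\sigma*}-\hat\Delta^\sigma\|_\infty .
\]

\begin{proposition}\label{p.boot}
Under Assumptions \ref{a.dist}, \ref{a.data} and \ref{a.boot}, for fixed $F_1$ and $F_2$,
\[
\mathbb P\left(T_n^{1/2}\|\hat\Delta^\sigma-\Delta^\sigma\|_\infty\le\hat c\ \text{ for all mixed $\sigma$ with }\ell(\sigma)\le\bar\ell\right)\to1-\alpha .
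\]
For these words, rejecting $\mathrm H_0^\sigma$ when $T_n^{1/2}\min_p\hat\Delta^\sigma(p)>\hat c$ has asymptotic familywise error at most $\alpha$ and is consistent against strict dominance.
\end{proposition}

One critical value, computed from $2\bar\ell$ curves, thus serves all the mixed words along a fraction $1-2^{-\bar\ell}$ of the branches. The result is pointwise in the distributions. It needs no density, second moment, or estimated contact set.

\section{An Example}

Let $Q_1(t)=\theta+t+3t^2$ and $Q_2(t)=3t$, where $0<\theta<3/20$. Then $f=\Lambda_1-\Lambda_2$ equals $p\{\theta-p(1-p)\}$, so the curves cross twice. Direct integration gives $\Delta^{u^k}(0)=\Delta^{d^k}(1)=\theta$ and, for $k\ge1$,
\[
\Delta^{u^k}(1)=\theta-\frac{2k}{(k+2)(k+3)},\qquad
\Delta^{d^k}(0)=\theta-\frac{k+1}{(k+2)(k+3)} .
\]
Hence no pure criterion favors $F_2$, and the first degree at which one of them ranks the pair diverges as $\theta\to0$. In contrast,
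\begin{align*}
f^{ud}(p)&=\left(\theta-\tfrac16\right)V^{ud}(p)-\tfrac1{180}(1-p)^2(1+2p+3p^2+9p^3),\\
f^{du}(p)&=\left(\theta-\tfrac3{20}\right)V^{du}(p)-\tfrac1{120}\,p(1-p)^2(1+2p+6p^2).
\end{align*}
Both mixed criteria of degree four therefore rank $F_2$ strictly above $F_1$.

Take $\theta=0.01$. Moving from $F_2$ to $F_1$ raises the mean from $1.50$ to $1.51$. It slightly helps the poorest half percent, hurts roughly the next two thirds, and helps the rest. The upward criteria are undecided through degree $196$ and the downward criteria through degree $97$.

\section{Proofs of Results}

\begin{proof}[Proof of Lemma \ref{l.split}]
The function $W^\varnothing(p)=p^{-1}\int_0^pQ$ is continuous and nondecreasing, with the stated limits. By definition,
\begin{equation}\label{e.avg}
W^{\sigma u}(p)=\frac{\int_0^pW^\sigma V^\sigma}{\int_0^pV^\sigma},\qquad
W^{\sigma d}(p)=\frac{\int_p^1W^\sigma V^\sigma}{\int_p^1V^\sigma}.
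\end{equation}
If $W^\sigma$ is continuous and nondecreasing, so are these averages. When the interval of integration shrinks to an endpoint, the average tends to the value of $W^\sigma$ there. When it is $[0,1]$, the two averages agree. This proves \eqref{e.split}. The averaging measures do not depend on $F$, so the lemma follows by induction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p.limit}]
(i). We first show that $\osc W^{\omega|k}\to0$ for every $\omega$.

Suppose that $\omega=\sigma uuu\cdots$. Then $W^{\sigma u^j}(0)=W^\sigma(0)$, while $W^{\sigma u^j}(1)$ is the average of $W^\sigma$ with weight $(1-t)^{j-1}V^\sigma(t)$. The normalized weight concentrates at $0$ as $j\to\infty$, which proves the claim. The case $\omega=\sigma ddd\cdots$ is symmetric.

Now suppose that $\omega$ changes letter infinitely often. For $h\in C([0,1])$, let $h_\sigma$ be the result of the recursion \eqref{e.avg} started from $h$ instead of $W^\varnothing$. The integral of a log-concave function from either endpoint of an interval is log-concave \citep[Theorems 1 and 3]{BB05}, so every $V^\sigma$ is log-concave. Put $H=V^{\sigma u}$ and $q=q(s,p)=H^{-1}(sH(p))\le p$ for $s,p\in(0,1)$. Then
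\[
h_{\sigma u}(p)=\int_0^1h_\sigma(q(s,p))\,ds,\qquad
0\le\frac{\partial q}{\partial p}=s\,\frac{V^\sigma(p)}{V^\sigma(q)}=\frac{H'(p)/H(p)}{H'(q)/H(q)}\le1 .
\]
Hence $\Lip h_{\sigma u}\le\Lip h_\sigma$. If $\sigma$ ends in $d$, then $V^\sigma$ is decreasing, so $\partial q/\partial p\le s$ and $\Lip h_{\sigma u}\le\frac12\Lip h_\sigma$. Reflecting $p$ to $1-p$ gives the same statements with $u$ and $d$ exchanged. Each change of letter thus reduces the Lipschitz constant by at least half, and $\osc h_{\omega|k}\to0$ for Lipschitz $h$. The map $h\mapsto h_\sigma$ is linear and does not increase the supremum norm. By approximation, the conclusion extends to all continuous $h$, including $W^\varnothing$.

The ranges of $W^{\omega|k}$ are therefore nested compact intervals that shrink to a point $W_\omega(F)$. This point is continuous in $\omega$ for the product topology. By \eqref{e.split}, it is nondecreasing in the lexicographic order with $u<d$, and it is the same for $\sigma uddd\cdots$ and $\sigma duuu\cdots$. Hence it is a continuous nondecreasing function of $x(\omega)$. The values at $0$ and $1$ follow from Lemma \ref{l.split}.

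(ii). If $W_{x(\omega)}(F_1)>W_{x(\omega)}(F_2)$, then $\min_p\Delta^{\omega|k}(p)>0$ for all large $k$ by (i). For the converse, we show that
\begin{equation}\label{e.strict}
F_1\ne F_2,\quad\Delta^\sigma\ge0,\quad\tau\text{ mixed}\quad\Longrightarrow\quad\min_p\Delta^{\sigma\tau}(p)>0 .
\end{equation}
Suppose that $\tau=\tau'ud\tau''$; the case $\tau'du\tau''$ is symmetric. The function $\Delta^{\sigma\tau'}$ is nonnegative and not identically zero. By \eqref{e.avg}, $\Delta^{\sigma\tau'u}$ is nonnegative, and positive at and near $p=1$. Hence $\Delta^{\sigma\tau'ud}>0$ on $[0,1]$. Further averaging cannot lower the minimum, which proves \eqref{e.strict}. If $\Delta^{\omega|k}\ge0$ for some $k$, it follows that $\min_p\Delta^{\omega|j}(p)$ is eventually positive and nondecreasing in $j$. Its limit is $W_{x(\omega)}(F_1)-W_{x(\omega)}(F_2)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l.cross}]
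Say that a function alternates at given points if its values there are nonzero and of alternating signs. Let $g\in C^1([0,1])$ satisfy $g(0)=0$ and alternate at $p_0<\dots<p_L$, and put $p_{-1}=0$. By the mean value theorem,
\begin{equation}\label{e.mvt}
g'\text{ has the sign of $g(p_i)$ at some point of }(p_{i-1},p_i),\qquad i=0,\dots,L .
\end{equation}
This gives $S(f^u)\le K$. Reflection gives $S(f^d)\le K$.

Let $K\ge1$ and $c=\int_0^1f$. We claim that if $S(f^{uu})=K$, then $c\ne0$ and, with $\bar t=c^{-1}\int_0^1tf(t)\,dt$,
\begin{equation}\label{e.bary}
cf\ge0\text{ on }[a,1]\quad\text{for some }a\in(0,1)\text{ with }a<\bar t .
\end{equation}
Let $g=f^{uu}$ alternate at $p_0<\dots<p_K$. The claim is unchanged when $f$ is replaced by $-f$, so assume that $g(p_K)>0$. Let $a$ minimize $g$ over $[p_{K-2},p_K]$. Since $g$ is nonnegative at both ends and $g(p_{K-1})<0$, the point $a$ is interior, $g(a)<0$, and $f^u(a)=g'(a)=0$.

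The function $g$ alternates at the $K$ points $p_0,\dots,p_{K-2},a$. Applying \eqref{e.mvt} twice, we find a point $q<a$ with $f^u(q)<0$, and $K$ points below $q$ at which $f$ alternates, the last value being negative. Since $f^u(q)<f^u(a)$, the function $f$ is positive somewhere in $(q,a)$. This accounts for all $K$ sign changes of $f$, so $f\ge0$ on $[a,1]$. Moreover, $f$ does not vanish identically on $[a,1]$, because $g'(a)=0$ and $g(p_K)>g(a)$. Hence $c=\int_a^1f>0$. Finally,
\[
c(a-\bar t)=\int_0^1(a-t)f(t)\,dt=g(a)-\int_a^1(t-a)f(t)\,dt<0,
\]
which proves \eqref{e.bary}.

If also $S(f^{dd})=K$, the claim applied to $f(1-\cdot)$ gives $b\in(0,1)$ with $b>\bar t$ and $cf\ge0$ on $[0,b]$. Then $a<b$, so $cf\ge0$ on $[0,1]$. This contradicts $K\ge1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p.complete}]
Write $f=\Lambda_1-\Lambda_2$.

(i). Let $\Delta_\omega=W_{x(\omega)}(F_1)-W_{x(\omega)}(F_2)$, and let $Z$ be the closed set $\{\omega:\Delta_\omega=0\}$. For a word $\sigma$, put $c_\sigma=\int_0^1f^\sigma$ and $v_\sigma=\int_0^1V^\sigma>0$. Then
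\[
f^{\sigma u}+f^{\sigma d}=c_\sigma\mathbf 1,\qquad V^{\sigma u}+V^{\sigma d}=v_\sigma\mathbf 1,
\]
where $\mathbf 1$ is the constant function. Apply any word $\tau$ to both identities and divide. On $(0,1)$ we obtain
\[
\frac{c_\sigma}{v_\sigma}=\frac{V^{\sigma u\tau}\Delta^{\sigma u\tau}+V^{\sigma d\tau}\Delta^{\sigma d\tau}}{V^{\sigma u\tau}+V^{\sigma d\tau}} .
\]
Take $\tau=\xi|j$ for a branch $\xi$, and let $j\to\infty$. Proposition \ref{p.limit}(i) gives
\[
|c_\sigma|/v_\sigma\le\max\{|\Delta_{\sigma u\xi}|,|\Delta_{\sigma d\xi}|\}.
\]
If $c_\sigma\ne0$, the sets $\{\xi:\sigma u\xi\in Z\}$ and $\{\xi:\sigma d\xi\in Z\}$ are therefore disjoint. Writing $[\sigma]$ for the set of branches that begin with $\sigma$, we conclude that
\begin{equation}\label{e.half}
c_\sigma\ne0\quad\Longrightarrow\quad\nu(Z\mid[\sigma])\le1/2 .
\end{equation}

Next, along every branch $\omega$, we have $c_{\omega|k}\ne0$ for infinitely many $k$. Suppose instead that $c_{\omega|(k+j)}=0$ for all $j\ge0$, and put $g=f^{\omega|k}$. If a function $h$ integrates to zero, then $h^d=-h^u$. By induction, $f^{\omega|(k+j)}=\pm g^{u^j}$, and hence
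\[
0=\int_0^1g^{u^j}(t)\,dt=\frac1{j!}\int_0^1(1-t)^jg(t)\,dt\qquad\text{for all }j\ge0 .
\]
By the Weierstrass theorem, $g=0$. Then $f=0$, contrary to $F_1\ne F_2$.

By L\'evy's zero-one law, $\nu(Z\mid[\omega|k])\to1$ for almost every $\omega\in Z$. By \eqref{e.half} and the preceding paragraph, this convergence holds for no $\omega$. Thus $\nu(Z)=0$. For $\omega\notin Z$, Proposition \ref{p.limit}(i) shows that $\omega|k$ ranks the pair strictly for all large $k$. Hence $\rho_k\to0$. Taking the union of the null sets over finitely many pairs gives the last assertion.

(ii). Draw $\omega$ from $\nu$, and put $S_j=S(f^{\omega|2j})$ and $Y_j=2^{S_j-1}1(S_j\ge1)$. By Lemma \ref{l.cross}, $S_{j+1}\le S_j$. When $S_j\ge1$, the inequality is strict for at least one of the four choices of the next two letters. Hence
\[
E[Y_{j+1}\mid\omega_1,\dots,\omega_{2j}]\le\left(\tfrac34+\tfrac14\cdot\tfrac12\right)Y_j=\tfrac78Y_j .
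\]
It follows that $\rho_{2j}=\nu(S_j\ge1)\le E[Y_j]\le2^{K-1}(7/8)^j$. Monotonicity of $\rho_k$ covers odd $k$.

For the lower bound, let $s(t)=\sin(\pi t/2)$. By Fubini's theorem, for every continuous $h$,
\begin{equation}\label{e.sin}
\int_0^1h^{du}s=\frac2\pi\int_0^1h^d(t)\cos(\pi t/2)\,dt=\frac4{\pi^2}\int_0^1hs .
\end{equation}
Let $g(t)=t^{K+1}(1-t)^{K+1}(t-a)$, with $a\in(0,1)$ chosen so that $\int_0^1gs=0$. The derivative $g^{(K-1)}$ has degree $K+4$ and double zeros at $0$ and $1$. By Rolle's theorem it has $K$ distinct zeros in $(0,1)$, which must then be simple. Set
\[
Q_2(t)=1+t,\qquad Q_1(t)=1+t+\eta g^{(K)}(t),
\]
where $\eta>0$ is small enough that $Q_1$ is positive and increasing. Then $f=\eta g^{(K-1)}$ and $S(f)=K$.

The derivatives of $g$ of order below $K$ vanish at both endpoints. Hence $f^\sigma=\pm\eta g$ for every word of length $K-1$. By \eqref{e.sin}, each $g^{(du)^j}$ is orthogonal to $s$. It is not the zero function, so it takes both signs. Thus no initial segment of $\sigma dudu\cdots$ ranks the pair, for any of the $2^{K-1}$ words $\sigma$ of length $K-1$. This is the lower bound.

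(iii). The transfer replaces $\Delta^\sigma$ by $\Delta^\sigma-t$. The word $\sigma$ then fails to rank the pair exactly when $\min\Delta^\sigma<t<\max\Delta^\sigma$. By \eqref{e.tile},
\begin{equation}\label{e.osc}
2^k\int_{\mathbb R}\rho_k(t)\,dt=\sum_{|\sigma|=k}\osc\Delta^\sigma\le\mu_1+\mu_2 .
\end{equation}
\end{proof}

\begin{proof}[Proof of Proposition \ref{p.imp}]
Fix $(F_1,F_2)\in\mathcal P_M^2$ and $\eta\in(0,1)$.

For $\sigma=u^k$, let $G=(1-\eta)F_1+\eta\sqrt{F_2}$. The distribution function $\sqrt{F_2}$ has a continuous positive density on $(0,\infty)$ and is stochastically smaller than $F_2$, so $G\in\mathcal P_M$. For $0<t<\eta^2$, we have $G(Q_2(t))\ge\eta\sqrt t>t$, and therefore $G^{-1}(t)<Q_2(t)$. Integrating from zero shows that $(G,F_2)$ satisfies $\mathrm H_0^\sigma$.

For $\sigma=d^k$, let $G=(1-\eta)F_2+\eta F_2(\cdot/b)$, with $b$ chosen so that $\max\{\mu_1,\mu_2\}<\mu(G)<M$. Then $G\in\mathcal P_M$. By Lemma \ref{l.split}, the welfare gap of $(F_1,G)$ at $p=1$ is $\mu_1-\mu(G)<0$, so this pair satisfies $\mathrm H_0^\sigma$.

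In either case, the law of the data changes by at most $(n_1+n_2)\eta$ in total variation. The rejection probability at $(F_1,F_2)$ is thus at most $\alpha+(n_1+n_2)\eta$. Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l.smooth}]
Let $\ell=\ell(\sigma)$. We first find a function $\gamma$, not depending on $F$, with $0\le\gamma\le B_\sigma$ and $W^\sigma(p;F)=\int_0^1\gamma(t)\Lambda(t;F)\,dt$. By the last assertion of Lemma \ref{l.split}, it suffices to treat $\sigma=u^\ell d$ and $\sigma=d^\ell u$. For $p\in(0,1)$, Fubini's theorem gives $\gamma=\kappa/\int_0^1t\kappa(t)\,dt$, where
\[
\kappa(t)=(1-t)^\ell-(p-t)_+^\ell\quad\text{for }u^\ell d,\qquad
\kappa(t)=t^\ell-(t-p)_+^\ell\quad\text{for }d^\ell u .
\]
In the first case, $\kappa$ is nonnegative and nonincreasing, $\kappa(0)=1-p^\ell$, and $\int_0^1t\kappa(t)\,dt=(1-p^{\ell+2})/B_\sigma$. So $\gamma\le B_\sigma$. In the second case, $\kappa$ is nonnegative and nondecreasing, $\kappa(1)=1-(1-p)^\ell$, and
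\[
\int_0^1t\kappa(t)\,dt\ge\frac12\int_0^1\kappa(t)\,dt=\frac{1-(1-p)^{\ell+1}}{2(\ell+1)}.
\]
So $\gamma\le2(\ell+1)\le B_\sigma$. As $p$ tends to $0$ or $1$, $\gamma$ converges pointwise on $(0,1)$, and dominated convergence covers the endpoints.

Since $\Lambda(t;F)=\int_0^\infty(t-F(y))_+\,dy$, the representation holds with $g(s)=\int_0^1\gamma(t)(s-1+t)_+\,dt$. The derivative $g'(s)=\int_{1-s}^1\gamma$ is nondecreasing and $B_\sigma$-Lipschitz, and $0\le g'(s)\le B_\sigma s$. By convexity,
\[
g(1-F)-g(1-G)\le g'(1-F)\,(G-F)\le B_\sigma(1-F)\|F-G\|_\infty .
\]
Integrating over $[0,\infty)$ gives \eqref{e.cont}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p.test}]
(i). By \citet{M90}, $\mathbb P(\|\hat F_j-F_j\|_\infty>\epsilon_j)\le2\exp(-2n_j\epsilon_j^2)=\alpha/J$. With probability at least $1-\alpha$, none of these events occurs. In that case \eqref{e.cont}, used in both directions, gives
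\[
W^\sigma(p;\hat F_j)-B_\sigma\hat\mu_j\epsilon_j\le W^\sigma(p;F_j)\le W^\sigma(p;\hat F_j)+B_\sigma M\epsilon_j
\]
for all $j$, all $p$ and all mixed $\sigma$. Subtracting and minimizing over $p$ proves (i).

(ii). By \eqref{e.cont},
\[
\sup_p|W^\sigma(p;\hat F_j)-W^\sigma(p;F_j)|\le B_\sigma\max\{\mu_j,\hat\mu_j\}\|\hat F_j-F_j\|_\infty\to0
\]
in probability. Hence $L_{ij}^\sigma\to\min_p\Delta^\sigma_{ij}(p)$ in probability. The second assertion follows from Proposition \ref{p.complete}(i), since $\omega|k$ is eventually mixed for almost every $\omega$.

(iii). Coverage follows from (i). We have
\[
\lambda_\sigma=\osc\hat\Delta^\sigma+B_\sigma\{(\hat\mu_1+M)\epsilon_1+(\hat\mu_2+M)\epsilon_2\}.
\]
By \eqref{e.osc} applied to the empirical distributions, the oscillations sum to at most $\hat\mu_1+\hat\mu_2$. For $\ell<k$, a fraction $2^{-\ell}$ of the words of length $k$ have $\ell(\sigma)=\ell$, and $\sum_{\ell\ge1}(\ell+1)(\ell+2)2^{-\ell}=14$. Taking expectations gives the bound.
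\end{proof}

\begin{proof}[Proof of Proposition \ref{p.boot}]
Every mixed word with $\ell(\sigma)\le\bar\ell$ extends a word in $\Sigma$. By Lemma \ref{l.split}, the supremum of $\|\hat\Delta^\sigma-\Delta^\sigma\|_\infty$ over these words equals its maximum over $\Sigma$.

Let $B=(\bar\ell+1)(\bar\ell+2)$. For $(\sigma,p)\in\Sigma\times[0,1]$, take $g$ from Lemma \ref{l.smooth} and define $\psi_j^{\sigma,p}(z)=\int_0^zg'(1-F_j(y))\,dy$. This function is nondecreasing, with values in $[0,B\mu_j]$. Taylor's theorem gives, for every $G$,
\[
\left|W^\sigma(p;G)-W^\sigma(p;F_j)-\int\psi_j^{\sigma,p}\,d(G-F_j)\right|\le\frac B2\int_0^\infty(G-F_j)^2\,dy .
\]
The binomial variance formula gives $E\int(\hat F_j-F_j)^2\,dy\le\mu_j/n_j$ and $E\int(\hat F_j^*-\hat F_j)^2\,dy\le\mu_j/n_j$. For $G=\hat F_j$ and $G=\hat F_j^*$, the remainder is therefore $O_p(n_j^{-1})=o_p(T_n^{-1/2})$, uniformly in $(\sigma,p)$.

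A uniformly bounded class of monotone functions is Donsker, and the multinomial bootstrap of the empirical process on a Donsker class is consistent in probability \citep[Theorems 2.7.5, 2.5.6 and 3.6.1]{VW96}. We apply these facts to each sample or, for paired data, to the union of the two classes viewed as functions of the pair. It follows that $T_n^{1/2}(\hat\Delta-\Delta)$ converges weakly in $\ell^\infty(\Sigma\times[0,1])$ to a tight centered Gaussian process $\mathbb G$. Conditionally on the data, $T_n^{1/2}(\hat\Delta^*-\hat\Delta)$ has the same limit in probability.

At $(\sigma,p)=(ud,1)$ we have $g(s)=s^2$ and $\psi_j(z)=2\int_0^z(1-F_j)\,dy$. Since $F_j$ is not a point mass, $\Var\psi_j(X^j)>0$. The variance of $\mathbb G(ud,1)$ is $(1-\lambda)\Var\psi_1(X^1)+\lambda\Var\psi_2(X^2)$ for independent samples and $\frac12\Var\{\psi_1(X^1)-\psi_2(X^2)\}$ for pairs. Both are positive under Assumption \ref{a.boot}.

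The norm of a nonzero tight centered Gaussian element has a distribution function that is continuous, and strictly increasing on $[0,\infty)$ \citep[see][Theorem 11.1]{DLS98}. Hence $\hat c$ converges in probability to the $1-\alpha$ quantile of $\|\mathbb G\|_\infty$, and the coverage statement follows. No false rejection occurs on the coverage event. Under strict dominance, $T_n^{1/2}\min_p\hat\Delta^\sigma(p)\to\infty$ in probability, which gives consistency.
\end{proof}

\end{document}
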